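\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}

\title{Deep Quantum Data Re-uploading Models:\\
A Short Proof for One Upload and a Counterexample for More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data re-uploading models feed a classical vector into a quantum circuit through $L$ encoding layers and repeat the upload $P$ times. The main theorem of Wang, Tao and Wu (ICML 2025) asserts that, for Gaussian data and every $P$, the expected output tends exponentially in $L$ to the output of the maximally mixed state. We show that this assertion holds if and only if $P=1$. For $P=1$ we give a half-page proof, which recovers their divergence bound exactly and improves their output bound by a factor of two. For every $P\geqslant2$, at any width and depth and for any data distribution, one single-qubit gate per repetition keeps the expected output at least $1/3$ away from the asserted limit. We then prove two substitutes for the false case, one for random gates and one for arbitrary trained gates.
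\end{abstract}

\section{Introduction}

Data re-uploading~\cite{perez} alternates data-dependent rotations with trainable gates. A few qubits can receive a long data vector in this way, at the price of many encoding layers. How much of the data remains visible in the output is therefore a basic question about these models.

Wang, Tao and Wu~\cite{wtw} studied it for circuits with $N$ qubits, $L$ encoding layers, $P$ repetitions and arbitrary trainable gates, on independent Gaussian features of variance at least $\sigma^2$. Let $\E[\rho]$ be the expected encoded state and $\rho_I$ the maximally mixed state. For an observable with spectrum in $[-1,1]$, let $h_P$ be the model output and $h_I$ the value on $\rho_I$. Their Theorem~3.1 bounds the divergence when $P=1$:
\begin{equation}\tag{S1}\label{S1}
D_2(\E[\rho]\,\|\,\rho_I)\leqslant\log_2\bigl(1+(2^N-1)e^{-L\sigma^2}\bigr).
\end{equation}
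Their main result, Theorem~3.2, asserts that for every $P$,
\begin{equation}\tag{S2}\label{S2}
L\geqslant\frac{(N+2)\ln2+2\ln(1/\epsilon)}{\sigma^2}
\quad\Longrightarrow\quad
\bigl|\E[h_P]-h_I\bigr|\leqslant\epsilon .
\end{equation}
We set out to simplify the proof of~\eqref{S2}. \emph{We do not prove it at its stated strength, because it is false for every $P\geqslant2$.} We give a short proof of the case that is true and a short refutation of all the others.

\subsection{Contributions}

For $P=1$ we prove \eqref{S1} and \eqref{S2} under the original hypotheses (Theorem~\ref{thm:one}). Inside each encoding gate, two centered random rotations can be placed next to each other. Their average is diagonal in the Pauli basis, and everything around them preserves the Hilbert--Schmidt norm. This observation replaces the transfer matrices and the nine auxiliary statements of \cite[App.~C]{wtw}. One use of Cauchy--Schwarz replaces the passage through trace distance, fidelity, affinity and R\'enyi monotonicity in \cite[App.~B]{wtw}.

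For $P\geqslant2$ we refute \eqref{S2}, and locate the faulty step in its published proof. The counterexample (Theorem~\ref{thm:counter}) exists at every depth, so raising the threshold on $L$ cannot repair the statement.

Two weaker statements survive repetition. Exponential convergence, at a modified rate, holds for random gates (Theorem~\ref{thm:random}). For arbitrary gates, the expected output is Lipschitz in the feature means in the maximum norm, uniformly in $L$ (Theorem~\ref{thm:shift}). Neither is needed for Theorems~\ref{thm:one} and~\ref{thm:counter}.

\subsection{Related Work}

\textbf{Quantum Encoding.} Li, Ye, Zhao and Wang~\cite[Theorem~2]{li} proved \eqref{S1} for fixed entangling gates such as CNOT and CZ, and \cite{wtw} extended their transfer-matrix method to arbitrary gates. These are the closest earlier proofs. Ours rests on the same decay of purity, and our diagonal map appears as one factor in the matrix computation of \cite[Lemma~C.8]{wtw}. The simplification comes from isolating it in the circuit before computing anything.

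\textbf{Noisy Circuits.} That Pauli noise between unitary layers drives a state to $\rho_I$ is standard; see the work on noise-induced barren plateaus~\cite{nibp}. Our proof for $P=1$ brings Gaussian data into this form. Theorem~\ref{thm:random} uses Haar twirling, as in randomized benchmarking~\cite{emerson}.

\textbf{Repeated Rotations.} A uniformly random rotation applied twice is biased towards the identity. This ``north pole problem'' was raised by Marzetta, Hassibi and Hochwald~\cite{marzetta} and analyzed in~\cite{eaton,schroeder}. Our counterexample applies this known effect. We know of no earlier refutation of \eqref{S2}.

\textbf{Branching Programs.} Theorem~\ref{thm:shift} adapts an idea of Braverman, Rao, Raz and Yehudayoff~\cite{brry}: the errors of a hybrid argument are charged to a bounded potential, so that their sum does not grow with the length.

\section{Preliminaries}

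\subsection{Quantum Computing}

Hermitian matrices on $N$ qubits form a real Hilbert space with $\langle A,B\rangle=\Tr[AB]$ and norm $\|A\|_2$. The Pauli strings in $\{I,X,Y,Z\}^{\otimes N}$ other than the identity are an orthogonal basis of its traceless subspace. For a unitary $U$, the map $\Ad_U:A\mapsto UAU^\dagger$ preserves the norm and the trace, and fixes $\rho_I=I/2^N$. We write $Y_n,Z_n$ for Pauli matrices on qubit $n$, and put $R_y(t)=e^{-itY/2}$ and $R_z(t)=e^{-itZ/2}$.

\subsection{Data Re-uploading}

We use the model of~\cite{wtw}. For $\x=(x_{l,n,i})\in\mathbb{R}^{3NL}$ and arbitrary $N$-qubit unitaries $U_{p,l}$ that do not depend on $\x$, define
\[
R_l=\bigotimes_{n=1}^N R_z(x_{l,n,3})R_y(x_{l,n,2})R_z(x_{l,n,1}),\qquad
W_p=U_{p,L}R_L\cdots U_{p,1}R_1 .
\]
The circuit is $V=W_P\cdots W_1$. It encodes $\x$ as $\rho=V\rho_0V^\dagger$, where $\rho_0=(|0\rangle\langle0|)^{\otimes N}$. Observables $H$ have spectrum in $[-1,1]$, and $h_P=\Tr[H\rho]$, $h_I=\Tr[H\rho_I]$. For $\sigma>0$, we call the data \emph{$\sigma$-Gaussian} if its coordinates are independent Gaussians with arbitrary means and variances at least $\sigma^2$.

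\subsection{Supervised Quantum Machine Learning}

Consider two equally likely classes, labelled $0$ and $1$, with class-conditional expectations $\E_0$ and $\E_1$. The prediction error $R^C$ is the probability that a measurement of the first qubit returns the wrong label. With $H=Z_1$,
\begin{equation}\label{eq:risk}
R^C=\tfrac12-\tfrac14\bigl(\E_0[h_P]-\E_1[h_P]\bigr).
\end{equation}
We impose the Gaussian hypothesis on each class, as in \cite[Definition~3]{li} and \cite[Sec.~4.1]{wtw}.

\subsection{Quantum Divergence}

For a state $\tau$, the Petz--R\'enyi divergence from $\rho_I$ is $D_2(\tau\|\rho_I)=\log_2(2^N\Tr[\tau^2])$. Put
\[
\delta(\tau)=2^N\|\tau-\rho_I\|_2^2=2^N\Tr[\tau^2]-1 .
\]
This quantity controls both \eqref{S1} and \eqref{S2}:
\begin{equation}\label{eq:delta}
D_2(\tau\|\rho_I)=\log_2\bigl(1+\delta(\tau)\bigr),\qquad
\bigl|\Tr[H\tau]-h_I\bigr|^2\leqslant\delta(\tau).
\end{equation}
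The inequality is Cauchy--Schwarz, since $\|H\|_2^2\leqslant2^N$.

\section{Main Results}

Subsec.~\ref{sec:layers} treats one upload, Subsec.~\ref{sec:reps} treats several, and Subsec.~\ref{sec:error} draws the consequences for classification. The proofs are in Apps.~\ref{app:layers}, \ref{app:reps} and~\ref{app:error}, respectively.

\subsection{Dependence on the Number of Encoding Layers}\label{sec:layers}

On average, a centered Gaussian rotation about a Pauli axis damps the Pauli strings that anticommute with the axis and fixes the others. Every nonidentity string anticommutes with some $Y_n$ or $Z_n$. Each encoding layer therefore shrinks the distance to $\rho_I$, whatever gates precede it.

\begin{theorem}\label{thm:one}
Let $P=1$ and let the data be $\sigma$-Gaussian. For all $N$, $L$ and all gates,
\[
\delta(\E[\rho])\leqslant(2^N-1)e^{-L\sigma^2}.
\]
Hence \eqref{S1} holds, and \eqref{S2} holds for $P=1$ with $\epsilon/2$ in its conclusion.
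\end{theorem}

The rate cannot be improved. With one qubit, identity gates, zero means and all variances equal to $\sigma^2$, the expected state is $\frac12(I+e^{-L\sigma^2/2}Z)$, which gives equality.

\subsection{Dependence on the Number of Repetitions}\label{sec:reps}

A second upload acts on a state that is already correlated with the data, and it can partly undo the first. The smallest instance can be checked by hand. Take $N=L=1$, $P=2$, identity gates, $H=Z$ and independent $x_1,x_2,x_3\sim\mathcal N(0,\sigma^2)$. Then
\[
V=R_z(x_3)R_y(x_2)R_z(x_1+x_3)R_y(x_2)R_z(x_1).
\]
Following the Bloch vector gives $h_2=\cos^2x_2-\sin^2x_2\cos(x_1+x_3)$, so
\[
\E[h_2]=\frac{1+e^{-2\sigma^2}}2-\frac{1-e^{-2\sigma^2}}2\,e^{-\sigma^2}\geqslant\frac{1-e^{-\sigma^2}}2 .
\]
For $\sigma^2=7$ and $\epsilon=0.1$, the hypothesis of \eqref{S2} holds because $\ln800<7$. Yet $\E[h_2]>0.499$ and $h_I=0$. The failure persists for small variances and deep circuits.

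\begin{theorem}\label{thm:counter}
Let $N,L\geqslant1$ and $P\geqslant2$, and let $\x$ have any distribution on $\mathbb R^{3NL}$. There is a gate $G\in SU(2)$ with the following property. If $U_{p,L}$ applies $G$ to the first qubit for every $p$, all other gates $U_{p,l}$ are the identity, and $H=Z_1$, then
\[
\E[h_P]-h_I\geqslant\tfrac13 .
\]
\end{theorem}

For $N=1$, this circuit belongs to the family used in the experiments of~\cite{wtw}.

The faulty step is in \cite[App.~D.4]{wtw}. There the data are stored in auxiliary qubits, and repetitions $2,\dots,P$ are absorbed into a new observable $H'$, to which the single-upload bound is applied. That bound concerns observables on the $N$ working qubits. But $H'$ contains gates controlled by the stored data, so it also acts on the auxiliary qubits. A nearly maximally mixed marginal on the working qubits does not control such an observable.

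Since the conclusion fails for some gates, one possible repair is to ask for it only for most gates.

\begin{theorem}\label{thm:random}
Let $P\geqslant2$ and let the data be $\sigma$-Gaussian. Draw the $L$ gates $U_{P-1,L}$, $U_{P,1},\dots,U_{P,L-1}$ from Haar measure on $U(2^N)$, independently of each other and of the data, and fix the remaining gates arbitrarily. Then
\[
\E_U\bigl[\delta(\E_{\x}[\rho])\bigr]\leqslant(2^N-1)\kappa^L,\qquad
\kappa=e^{-\sigma^2}+2^{1-2N}(1-e^{-\sigma^2})<1 .
\]
In particular, with probability at least $1-2^N\kappa^L/\epsilon^2$ over the gates, $|\E_{\x}[h_P]-h_I|\leqslant\epsilon$ for every observable.
\end{theorem}

Trained gates need not be typical. To cover them, we give up the comparison with $\rho_I$ and compare two data distributions with each other.

\begin{theorem}\label{thm:shift}
For all $N,P\geqslant1$ and $\sigma>0$ there is a constant $C=C(N,P,\sigma)$ such that the following holds for every $L$, all gates and every observable. If two $\sigma$-Gaussian distributions have the same variances and have mean vectors $\bmu,\bmu'$, then
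\[
\bigl|\E_{\bmu}[h_P]-\E_{\bmu'}[h_P]\bigr|\leqslant C\,\|\bmu-\bmu'\|_\infty .
\]
\end{theorem}

Thus, for fixed $N$ and $P$, small shifts in many features do not accumulate in the expected output.

\subsection{Bounds on the Prediction Error}\label{sec:error}

Depth forces random guessing on every Gaussian task when $P=1$. For a fixed $P\geqslant2$, it does so on some tasks and not on others.

\begin{proposition}\label{prop:error}
Fix $N\geqslant1$ and $\sigma>0$.
\begin{enumerate}
\item If $P=1$ and both classes are $\sigma$-Gaussian, then $|R^C-\frac12|\leqslant\frac12\sqrt{2^N-1}\,e^{-L\sigma^2/2}$ for all gates.
\item If $P\geqslant2$, then for every $L$ there are two $\sigma$-Gaussian classes and gates with $R^C\leqslant\frac12-\frac16e^{-2\sigma^2}$.
\item Let the classes be $\mathcal N(\pm L^{-1/4}\boldsymbol 1,\sigma^2I)$, where $\boldsymbol 1$ is the all-ones vector. For every $P$ and all gates, $|R^C-\frac12|\leqslant\frac12C(N,P,\sigma)L^{-1/4}$. The linear classifier $\operatorname{sign}(\boldsymbol 1^\top\x)$ has error at most $e^{-3N\sqrt L/(2\sigma^2)}$.
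\end{enumerate}
\end{proposition}

\section{Discussion}

The proof for $P=1$ needs each encoding layer to be independent of the state it acts on. Repetition removes this independence, and Theorem~\ref{thm:counter} shows that the conclusion is lost with it. This does not conflict with the experiments of~\cite{wtw}: we prove that certain gates exist, not that a given training procedure finds them.

Their warning against deep, narrow circuits remains valid in the form of Proposition~\ref{prop:error}(3). No choice of gates lets a model of fixed width and fixed repetition number solve that easy linear task as $L$ grows. Our constant $C$ is at least exponential in $NP$, and we have not determined how many repetitions the task requires.

\appendix

\section{Proof of Dependence on the Number of Encoding Layers}\label{app:layers}

\begin{lemma}\label{lem:layer}
For $\sigma$-Gaussian data and every fixed traceless Hermitian matrix $A$,
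\[
\bigl\|\E[R_lAR_l^\dagger]\bigr\|_2\leqslant e^{-\sigma^2/2}\|A\|_2 .
\]
\end{lemma}

\begin{proof}
By the triangle inequality, it suffices to prove the bound with the first angle $x_1$ on each qubit held fixed. Write the other two as $x_i=\mu_i+\xi_i$ with $\xi_i$ centered. The encoding gate on that qubit is
\begin{equation}\label{eq:split}
R_z(\mu_3)\cdot R_z(\xi_3)R_y(\xi_2)\cdot R_y(\mu_2)R_z(x_1).
\end{equation}
Conjugation by the fixed outer factors preserves the norm and the trace, so we may drop them.

There remain $2N$ independent rotations $e^{-i\xi S/2}$, one for each $S\in\{Y_1,Z_1,\dots,Y_N,Z_N\}$. Conjugation by such a rotation fixes a Pauli string $B$ that commutes with $S$. It sends an anticommuting string $B$ to $(\cos\xi-iS\sin\xi)B$, whose mean is $e^{-\operatorname{Var}(\xi)/2}B$. Every nonidentity string anticommutes with at least one $S$, so the averaged layer multiplies it by a number in $[0,e^{-\sigma^2/2}]$. These strings are an orthogonal basis of the traceless Hermitian matrices, and the bound follows.
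\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Let $\rho_I+A_l$ be the expected state just after $U_{1,l}$, and let $A_0=\rho_0-\rho_I$. Each $A_l$ is traceless. Since $R_l$ is independent of the state entering it,
\[
A_l=U_{1,l}\,\E[R_lA_{l-1}R_l^\dagger]\,U_{1,l}^\dagger .
\]
Lemma~\ref{lem:layer} now gives
\[
\delta(\E[\rho])=2^N\|A_L\|_2^2\leqslant2^Ne^{-L\sigma^2}\|A_0\|_2^2=(2^N-1)e^{-L\sigma^2}.
\]
Under the hypothesis of \eqref{S2} this is at most $\epsilon^2/4$. Both conclusions follow from~\eqref{eq:delta}.
\end{proof}

\section{Proof of Dependence on the Number of Repetitions}\label{app:reps}

\subsection{The Counterexample}

We first compute the north pole bias in the form that we need.

\begin{lemma}\label{lem:pole}
If $G$ is Haar distributed on $SU(2)$ and $P\geqslant2$, then $\E[G^{-P}ZG^P]=Z/3$.
\end{lemma}

\begin{proof}
Write $G=\cos t\,I-i\sin t\,(u_1X+u_2Y+u_3Z)$. Haar measure is the uniform measure on $S^3$. Hence $u$ is uniform on $S^2$ and, independently, $t\in[0,\pi]$ has density $\frac2\pi\sin^2t=\frac1\pi(1-\cos2t)$. Conjugation by $G^{-P}$ rotates Bloch vectors about $u$ through $\phi=-2Pt$:
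\[
v\longmapsto v\cos\phi+(u\times v)\sin\phi+(u\cdot v)\,u\,(1-\cos\phi).
\]
The average over $u$ is $\frac13(1+2\cos\phi)v$. Finally, for $P\geqslant2$,
\[
\E[\cos\phi]=\frac1\pi\int_0^\pi(1-\cos2t)\cos(2Pt)\,dt=0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
The qubits do not interact. The first undergoes $(GW)^P$, where $W=W(\x)\in SU(2)$ is the product of its $L$ encoding gates. Take $G$ Haar distributed. For each fixed $\x$, the matrix $GW$ is also Haar distributed, so $\E_G[h_P]=1/3$ by Lemma~\ref{lem:pole}. Therefore $\E_G\E_{\x}[h_P]=1/3$, and some fixed $G$ has $\E_{\x}[h_P]\geqslant1/3$. Since $h_I=0$, this proves the theorem.
\end{proof}

\subsection{Random Gates}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Work in the space of traceless Hermitian matrices, of dimension $m=4^N-1$, and write $\tr$ for the trace of a linear map on it. Call the random gates $G_1,\dots,G_L$ in circuit order, and put $O_l=\Ad_{R_l}$. Then
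\[
\Delta:=\rho-\rho_I=\Ad_{U_{P,L}}O_L\Ad_{G_L}\cdots O_1\Ad_{G_1}A ,
\]
where $A=A(\x)$ does not depend on the $G_l$ and $\|A\|_2^2=1-2^{-N}$. Let primes refer to an independent copy $\x'$ of the data, so that $\|\E_{\x}\Delta\|_2^2=\E_{\x,\x'}\langle\Delta,\Delta'\rangle$.

Unitary conjugation is irreducible on the complex traceless matrices. By Schur's lemma, the Haar average of $\Ad_G^\top K\Ad_G$ is the scalar $\tr(K)/m$, for any linear map $K$. Averaging over $G_L,\dots,G_1$ in turn gives
\[
\E_U\langle\Delta,\Delta'\rangle=\langle A,A'\rangle\prod_{l=1}^L\chi_l,\qquad
\chi_l=\frac{\tr(O_l^\top O_l')}{m}=\frac{|\Tr[R_l^\dagger R_l']|^2-1}{m}\in\Bigl[-\frac1m,1\Bigr].
\]
The $\chi_l$ are independent, and Lemma~\ref{lem:layer} gives $\E[\chi_l]=\frac1m\tr\bigl(\E[O_l]^\top\E[O_l]\bigr)\leqslant e^{-\sigma^2}$. On $[-1/m,1]$, the convex function $|\chi|$ lies below its chord $\chi+2^{1-2N}(1-\chi)$. This chord is increasing, so $\E|\chi_l|\leqslant\kappa$. Since $|\langle A,A'\rangle|\leqslant1-2^{-N}$ pointwise,
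\[
\E_U\bigl[\delta(\E_{\x}[\rho])\bigr]\leqslant(2^N-1)\prod_{l=1}^L\E|\chi_l|\leqslant(2^N-1)\kappa^L .
\]
Markov's inequality and \eqref{eq:delta} give the last assertion.
\end{proof}

\subsection{Arbitrary Gates}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Here $\Ad$ acts on all Hermitian matrices. We work in the $P$-th tensor power of that space, and $\|\cdot\|$ denotes its Hilbert norm or the associated operator norm.

\emph{Running the repetitions in parallel.} Let $T=\Ad_{W_1}\otimes\cdots\otimes\Ad_{W_P}$. Inserting an orthonormal basis $(e_j)$ between consecutive repetitions gives
\[
h_P=\sum_{j_1,\dots,j_{P-1}}\bigl\langle e_{j_1}\otimes\cdots\otimes e_{j_{P-1}}\otimes H,\ T(\rho_0\otimes e_{j_1}\otimes\cdots\otimes e_{j_{P-1}})\bigr\rangle .
\]
There are $4^{N(P-1)}$ terms and $\|H\|_2\leqslant2^{N/2}$, so
\begin{equation}\label{eq:lift}
\bigl|\E_{\bmu}[h_P]-\E_{\bmu'}[h_P]\bigr|\leqslant4^{NP}\,\|\E_{\bmu}T-\E_{\bmu'}T\| .
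\end{equation}
For $g\in SU(2)^{\otimes N}$ put $\pi(g)=\Ad_g^{\otimes P}$. Let $M_l=\E_{\bmu}[\pi(R_l)]$ and $M_l'=\E_{\bmu'}[\pi(R_l)]$, and let $S_l$ be the orthogonal map $\bigotimes_p\Ad_{U_{p,l}}$. Independence of the layers gives $\E_{\bmu}T=S_LM_L\cdots S_1M_1$, and likewise for $\bmu'$. The map $\pi(R_l)$ is a product of $3NP$ orthogonal maps, each $1$-Lipschitz in one angle. Coupling the two distributions by translation therefore gives
\begin{equation}\label{eq:eta}
\|M_l-M_l'\|\leqslant\eta:=3NP\,\|\bmu-\bmu'\|_\infty .
\end{equation}

\emph{A uniform gap.} Let $Q$ project orthogonally onto the complement of the vectors fixed by all $\pi(g)$. It commutes with every $\pi(g)$. Let $F_y=\E[\pi(\bigotimes_nR_y(\xi_n))]$, with independent $\xi_n\sim\mathcal N(0,\sigma^2)$, and define $F_z$ in the same way. Both are contractions.

Suppose that $\|F_zF_yv\|=\|v\|$. Then $\|F_yv\|=\|v\|$. An average of vectors of norm $\|v\|$ has norm $\|v\|$ only if they agree almost surely. By continuity and the full support of the Gaussian, $v$ is fixed by all the $y$-rotations. Thus $F_yv=v$, and the same argument shows that $v$ is fixed by all the $z$-rotations. These rotations generate $SU(2)^{\otimes N}$, so $Qv=0$. As the dimension is finite,
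\[
k:=\|F_zF_yQ\|<1 ,
\]
and $k$ depends only on $N$, $P$ and $\sigma$.

A Gaussian of variance at least $\sigma^2$ is the sum of an $\mathcal N(0,\sigma^2)$ variable and an independent remainder. Splitting the gates as in \eqref{eq:split}, with the remainders in place of the means, shows that $M_l$ and $M_l'$ are averages of maps $\pi(g)F_zF_y\pi(g')$. Hence they commute with $Q$, equal the identity on its kernel, and have norm at most $k$ on its range. It follows that $M_l-M_l'=Q(M_l-M_l')Q$ and
\begin{equation}\label{eq:energy}
(1-k^2)\|Qv\|^2\leqslant\|v\|^2-\|Mv\|^2\qquad\text{for }M\in\{M_l,(M_l')^\top\}.
\end{equation}

\emph{Telescoping.} For unit vectors $a,b$, set
\[
a_l=S_{l-1}M_{l-1}\cdots S_1M_1a,\qquad
b_l=(S_LM_L'\cdots S_{l+1}M_{l+1}'S_l)^\top b ,
\]
so that $a_1=a$ and $b_L=S_L^\top b$. We have $\|a_{l+1}\|=\|M_la_l\|$ and $\|b_{l-1}\|=\|(M_l')^\top b_l\|$. Summing \eqref{eq:energy} over $l$ shows that $\sum_l\|Qa_l\|^2$ and $\sum_l\|Qb_l\|^2$ are both at most $1/(1-k^2)$. Now replace $M_l$ by $M_l'$ one layer at a time. By \eqref{eq:eta} and Cauchy--Schwarz,
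\[
\bigl|\langle b,(\E_{\bmu}T-\E_{\bmu'}T)a\rangle\bigr|
=\Bigl|\sum_{l=1}^L\langle Qb_l,(M_l-M_l')Qa_l\rangle\Bigr|
\leqslant\frac{\eta}{1-k^2}.
\]
By \eqref{eq:lift}, the theorem holds with $C=3NP\,4^{NP}/(1-k^2)$.
\end{proof}

\section{Proof of Bounds on the Prediction Error}\label{app:error}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
(1) Apply Theorem~\ref{thm:one} and \eqref{eq:delta} to each class with $H=Z_1$, and substitute in~\eqref{eq:risk}.

(2) Let all variances be $\sigma^2$. Let all means be zero, except that $x_{1,1,2}$ has mean $\pi/2$ in class~$1$. Use the circuit of Theorem~\ref{thm:counter}, with an extra gate $Z_1$ just after the first encoding layer of the first repetition. Let $W$ be as in the proof of that theorem, and let $r$ be the first encoding gate on the first qubit. That qubit undergoes $(GW)^P\,r^\dagger Zr$, where
\[
r^\dagger Zr=R_z(-x_{1,1,1})\,R_y(-2x_{1,1,2})\,Z\,R_z(x_{1,1,1}).
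\]
The state $r^\dagger Zr|0\rangle$ has $Z$-expectation $\cos(2x_{1,1,2})$. For Haar distributed $G$ and each fixed $\x$, Lemma~\ref{lem:pole} gives $\E_G[h_P]=\frac13\cos(2x_{1,1,2})$. Its two class averages are $\pm\frac13e^{-2\sigma^2}$. By \eqref{eq:risk}, $\E_G[R^C]=\frac12-\frac16e^{-2\sigma^2}$, and some fixed $G$ does at least as well.

(3) The mean vectors differ by $2L^{-1/4}$ in the maximum norm, so the first bound follows from Theorem~\ref{thm:shift} and \eqref{eq:risk}. In the two classes, $\boldsymbol 1^\top\x$ is Gaussian with mean $\pm3NL^{3/4}$ and variance $3NL\sigma^2$. The Gaussian tail bound gives the second.
\end{proof}

\end{document}
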